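# The Smallest Bias Attainable without Variance Inflation in Estimating the Fractional Parameter: A Sharp Law for Gaussian Series with Analytic Short-Run Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the bias of an estimator of the fractional parameter can be reduced when its variance may not exceed $\pi^2/(24N_n)$, the asymptotic variance of the log-periodogram regression (LPR) estimator with bandwidth $N_n=\lfloor n^\alpha\rfloor$. The process is stationary and Gaussian, and the Fourier coefficients of its short memory log-spectrum are bounded by $B\rho^j$ with $\rho<1$, as in ARFIMA models. For every $0<\alpha<1$, the smallest worst-case bias over all such estimators is $\rho^{(1+o(1))\pi^2n/(24N_n)}$. This rate is attained by a weighted sum of logarithms of tapered sub-sample periodograms, which is asymptotically normal and requires no knowledge of $\rho$ or $B$. Some of its weights come from an existence argument, which removes spectral leakage to an almost exponentially small order. With no restriction on the variance, the smallest worst-case bias is $\rho^{(1+o(1))n}$.

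*Keywords:* Long memory; bias adjustment; bias–variance trade-off; leakage; log-periodogram regression; moving blocks.

*MSC2020 subject classifications:* Primary 62M10, 62M15; Secondary 62C20.

## 1 Introduction

River flows, inflation rates and measures of financial volatility are among the many series whose autocorrelations appear to decay too slowly to be summable (Beran, 1994). Their persistence is commonly summarized by the fractional parameter $d$ in the spectral density

$$f(\lambda)=\big(2\sin(|\lambda|/2)\big)^{-2d}f^*(\lambda),\qquad |\lambda|\le\pi,\quad |d|<1/2, \tag{1}$$

where $f^*$ describes the short-run dynamics.

The log-periodogram regression (LPR) estimator of Geweke and Porter-Hudak (1983) and Robinson (1995) uses the first $N_n$ Fourier frequencies of a sample of size $n$. For Gaussian data, Hurvich, Deo and Brodsky (1998) show that its variance is asymptotic to $\pi^2/(24N_n)$. Its bias contains a term of order $N_n^2/n^2$, caused by the curvature of $f^*$, and a remainder $O(\log^3N_n/N_n)$. The remainder reflects *leakage*: a finite sample cannot isolate a frequency from the singularity at the origin.

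The curvature term can be reduced by adding regressors (Andrews and Guggenberger, 2003), by averaging over bandwidths (Guggenberger and Sun, 2006), or by fitting a cosine series to $\log f^*$ (Moulines and Soulier, 1999; Hurvich and Brodsky, 2001). Nadarajah, Martin and Poskitt (2019) set the more demanding goal of reducing the bias while *keeping* the variance at $\pi^2/(24N_n)$. They propose a jackknife, built from non-overlapping or moving blocks, that is designed to bring the bias down to $o(N_n^2/n^2)$.[^1] All bias bounds known to us for these procedures decay like a power of $n$.

[^1]: We adopt their question but use none of their results. Their equation (A.9) takes the weight on the full-sample estimator to converge to one, whereas with a fixed number $m$ of sub-samples its limit is $(1-m^{2\alpha-4})^{-1}$.

We ask how small the bias can be at that variance. We consider Gaussian processes for which the $j$th Fourier coefficient of $\log f^*$ is at most $B\rho^j$ in modulus. Classes of this kind cover the stationary and invertible Gaussian fractionally integrated autoregressive moving average (ARFIMA) models. For $N_n=\lfloor n^\alpha\rfloor$ and every $0<\alpha<1$, we show that the smallest worst-case bias is

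$$\rho^{(1+o(1))\,\pi^2n/(24N_n)}. \tag{2}$$

The bias can therefore be made smaller than every power of $n$, and the constant in the exponent cannot be improved by any estimator.

The closest earlier work is Iouditsky, Moulines and Soulier (2001), who show that the minimax mean squared error over such analytic classes is of order $\log n/n$. Giraitis, Robinson and Samarov (1997) treat finite smoothness. Minimax theory concerns the point at which squared bias and variance balance, and leakage is negligible there. Trade-offs between bias and variance in other models are studied by Low (1995) and Derumigny and Schmidt-Hieber (2023). Our lower bound combines their change-of-measure approach with the perturbation used by Iouditsky et al.

Most of the work lies in attaining (2). We first combine cosine weights, as in Moulines and Soulier (1999), with filters that are dilations of one another, as in the wavelet method of Abry and Veitch (1998). This would give (2) if the filters could be infinitely long. Truncation alone cannot be expected to leave an error below about $\exp(-CN_n)$, which is far larger than (2) when $\alpha<1/2$. We show that the truncation error can itself be estimated, at negligible cost in variance, with bias $\exp(-cn^{1-\varepsilon})$ for arbitrarily small $\varepsilon>0$. The proof uses duality between approximation and signed measures, a device familiar from Lepski, Nemirovski and Spokoiny (1999) and Polyanskiy and Wu (2019).

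In summary, we make two contributions for these Gaussian classes. We find the sharp exponent of the smallest bias at a given variance, and we find the sharp exponent of the bias that remains when the variance is unrestricted.

Section 2 gives the assumptions, Section 3 constructs the estimator, Section 4 states the asymptotic results, and Section 5 discusses their scope. Proofs are in Appendix A and three technical lemmas are in Appendix B. We write $\imath=\sqrt{-1}$ and $x=x(\lambda)=\sin(|\lambda|/2)$. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the member of the class under consideration.

## 2 The model and log-periodogram estimation methods

### 2.1 Assumptions on the process

Fix $0<\rho<1$ and $B>0$. We observe $Y_1,\dots,Y_n$ from a process in the class $\mathcal A=\mathcal A(\rho,B)$, defined by two assumptions.

**(A.1)** $\{Y_t\}$ is stationary and Gaussian, with arbitrary mean and $Cov(Y_s,Y_t)=\int_{-\pi}^{\pi}e^{\imath(s-t)\lambda}f(\lambda)\,d\lambda$, where $f$ is given by (1).

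**(A.2)** $\log f^*(\lambda)=\theta_0+\sum_{j\ge1}\theta_j\cos j\lambda$, with $\theta_0\in\mathbb R$ and $|\theta_j|\le B\rho^j$ for $j\ge1$.

A Gaussian ARFIMA$(p,d,q)$ process belongs to $\mathcal A$ if its inverse roots have modulus at most $\rho$ and $2(p+q)\le B$. The Gaussian simulation designs of Nadarajah et al. (2019) all lie in $\mathcal A(0.9,4)$.

The quantity of interest is

$$b_n(v)=\inf\Big\{\sup_{\mathcal A}|ET-d|\;:\;\sup_{\mathcal A}Var(T)\le v\Big\},$$

where $T$ ranges over all measurable functions of the sample. In $b_n(\infty)$ we require only that $T$ be integrable.

### 2.2 Log-linear estimators

A *contrast* is a sum $\sum_{t=1}^na_tY_t$ whose real coefficients add to zero. We call a statistic *log-linear* if it is a finite sum

$$c_0+\sum_{i\ge1}c_i\log Q_i,\qquad \sum_{i\ge1}c_i=0,$$

where each $Q_i$ is a non-zero sum of squared contrasts. The LPR estimator and its jackknife versions are log-linear, and so are all the estimators constructed below.

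These statistics are invariant to location and scale. In proving upper bounds we therefore take the mean and $\theta_0$ to be zero, and work on the compact parameter set

$$\Theta=\{(d,\theta_1,\theta_2,\dots):|d|\le1/2,\ |\theta_j|\le B\rho^j\}$$

with the product topology. The endpoints $d=\pm1/2$ cause no difficulty, because all our filters vanish at the origin. If $|\nu|\le Cx^2$, then

$$s(\nu)=\int_{-\pi}^{\pi}\nu f\,d\lambda$$

is a continuous function on $\Theta$.

We write $f^*(\lambda)=F(x^2)$. For $0<\beta<\log(1/\rho)$, the set $\mathcal E_\beta=\{\sin^2(\vartheta/2):|\mathrm{Im}\,\vartheta|\le\beta\}$ is a filled ellipse with foci $0$ and $1$. By (A.2), $\log F$ is holomorphic near $\mathcal E_\beta$. Both $\log F$ and its derivative are bounded on $\mathcal E_\beta$, uniformly over $\Theta$.

## 3 The optimal bias-corrected estimator

### 3.1 Definition of the moving-block statistic

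Fix $0<\alpha<1$, and let $r=r_n\to\infty$ be integers with $r=O(n^{1-\alpha})$. The estimator will have variance close to $r/n$. It depends on four tuning quantities, held fixed for now:

1. a smooth $\varphi\ge0$ with compact support in $(1,\infty)$ and $\int\varphi(u)u^{-1}du=1$;
2. a relative bandwidth $\epsilon\in(0,1/2)$;
3. an integer $M_0\ge4\int\varphi$ such that $\varphi$ is supported in $(1,M_0)$;
4. an integer $J\ge5$.

Divide $(1-\epsilon,1)$ into $J$ equal open intervals. Choose a smooth $\chi_j$ with compact support in the $j$th interval, such that $0\le\chi_j\le1$ and $\int\chi_j^2\ge(1-1/J)\epsilon/J$.

Put $M=M_0r$, $\vartheta_k=(k-\frac12)\pi/M$ and $x_k=\sin(\vartheta_k/2)$ for $k=1,\dots,M$. The weights are

$$c_k=\frac1{M\Omega_r}\sum_{i\ge1}\varphi(i/r)\cos(i\vartheta_k), \tag{3}$$

with $\Omega_r$ chosen so that $-2\sum_kc_k\log(2x_k)=1$. By Lemma B.3, they are well defined for large $n$, they sum to zero, and $\sum_k|c_k|\le C$.

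Define the transfer functions

$$a_{kj}(\lambda)=\chi_j(x/x_k)\,\big(x'(\lambda)/x_k\big)^{1/2}\quad(0<\lambda<\pi),\qquad a_{kj}(\lambda)=0\quad(-\pi\le\lambda\le0).$$

With the spectral representation $Y_t=\int e^{\imath t\lambda}dZ(\lambda)$, let $U_{kj}(t)=\int e^{\imath t\lambda}a_{kj}\,dZ$. These variables depend on the whole series, so the filters must be truncated. Set

$$\tau=\alpha/4,\qquad \kappa=\lceil4/\tau\rceil,\qquad R=\lceil n^{1-3\tau}\rceil,\qquad \Lambda=n^{1-2\tau},\qquad l=\lfloor n^{1-\tau}\rfloor,$$

so that $r\ll R\ll\Lambda\ll l\ll n$. Given constants $C_0,C_1,\dots$, call a smooth periodic function $a$ *regular* if

$$a(\lambda)=0\ \text{ for }|\lambda|\le\frac1{C_0\Lambda},\qquad \|a^{(i)}\|_\infty\le C_i\Lambda^{i+1}\ \text{ for all }i\ge0.$$

Since $x_k\ge1/(2M)$, we can choose the $C_i$ so that all the functions $a_{kj}$ and $a_{kj}(|\lambda|)^2/(2\int a_{kj}^2)$ are regular.

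Let $S_l$ denote the Fourier partial sum of degree $l$, and put $\Pi a=x^{2\kappa}S_l(x^{-2\kappa}a)$. This is a trigonometric polynomial of degree at most $l+\kappa$ that vanishes at zero. For regular $a$, the $i$th derivative of $x^{-2\kappa}a$ is $O(\Lambda^{i+1+2\kappa})$, so its Fourier tail is $O(l^{1-i}\Lambda^{i+1+2\kappa})$ for each $i\ge2$. Hence, for every fixed $A$ and all large $n$,

$$|\Pi a-a|\le n^{-A}x^{2\kappa}\qquad\text{for all regular }a. \tag{4}$$

Let $\widetilde U_{kj}(t)=\int e^{\imath t\lambda}\,\Pi a_{kj}\,dZ$. This is a tapered Fourier transform of the moving block centred at $t$. It is observable for the $m=n-2l-2\kappa$ times satisfying $l+\kappa<t\le n-l-\kappa$. Summing over these times, define

$$\widetilde d=\sum_{k=1}^M\frac{c_k}m\sum_t\log\sum_{j=1}^J|\widetilde U_{kj}(t)|^2,\qquad \bar d=\sum_{k=1}^M\frac{c_k}m\sum_t\log\sum_{j=1}^J|U_{kj}(t)|^2 .$$

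The statistic $\widetilde d$ is log-linear, and $\bar d$ is its unobservable, leakage-free counterpart.

### 3.2 Derivation of the leakage correction

Let $\mathcal K$ be the convex set of regular, even, non-negative functions with integral one. Put $\gamma_n=n^{-2\kappa-20}$. Let $\mathcal L$ be the closed absolutely convex hull in $C(\Theta)$ of the functions

$$\log\frac{s(\widetilde\nu)}{s(\nu)},\qquad \nu\in\mathcal K,\quad \widetilde\nu\text{ real, even and continuous},\quad|\widetilde\nu-\nu|\le\gamma_nx^{2\kappa}. \tag{5}$$

**Lemma 1.** *Under (A.1)–(A.2), $\|\widetilde d-\bar d\|_2=O(n^{-2})$ uniformly on $\Theta$. For large $n$, the function $\Phi_n=(E\widetilde d-E\bar d)/\sum_k|c_k|$ belongs to $\mathcal L$.*

The next result is the main step of the construction.

**Proposition 1.** *Under (A.1)–(A.2) there is $c>0$ such that, for all large $n$ and every $\Phi\in\mathcal L$, some log-linear statistic $\widehat\Phi$ satisfies*

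$$\sup_\Theta|E\widehat\Phi-\Phi|\le e^{-cR},\qquad \sup_\Theta Var(\widehat\Phi)\le n^{-8}.$$

The corrected estimator is

$$\widehat d=\widetilde d-\Big(\sum_k|c_k|\Big)\widehat\Phi_n. \tag{6}$$

**Remark 1.** The weights in (6) do not depend on the true parameter. One correction is valid over all of $\Theta$.

## 4 Asymptotic results

### 4.1 Stochastic properties of the leakage-free statistic

**Proposition 2.** *Let (A.1)–(A.2) hold, and fix $\eta\in(0,1)$ and $0<\beta<\log(1/\rho)$. Choose $\varphi$ with $\int\varphi^2$ sufficiently close to one, then $\epsilon$ sufficiently small, then $M_0$ sufficiently large, and finally $J$ sufficiently large. Then, for large $n$ and uniformly on $\Theta$:*

*(i) $|E\bar d-d|\le Ce^{-\beta r}$;*

*(ii) $\sqrt{n/r}\,(\bar d-E\bar d)=A+A'$, where $\big|\|A\|_2-1\big|\le\eta$, $\|A'\|_2\le\eta$ and $A/\|A\|_2\to^DN(0,1)$.*

### 4.2 The smallest attainable bias

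**Theorem 1.** *Suppose that $nv_n/\log n\to\infty$ and that $v_n=O(n^{-\alpha})$ for some $\alpha\in(0,1)$. There are log-linear estimators $\widehat d_n^{\,Opt}$, depending only on the sequence $(v_n)$, such that for every $\rho\in(0,1)$ and $B>0$, and all large $n$,*

$$\sup_{\mathcal A(\rho,B)}Var\big(\widehat d_n^{\,Opt}\big)\le v_n,\qquad \sup_{\mathcal A(\rho,B)}\big|E\widehat d_n^{\,Opt}-d\big|\le\rho^{(1-o(1))nv_n}.$$

*Moreover, $v_n^{-1/2}(\widehat d_n^{\,Opt}-d)\to^DN(0,1)$ under every process in $\mathcal A(\rho,B)$.*

The converse needs the variance constraint at one process only.

**Theorem 2.** *Suppose that $nv_n/\log n\to\infty$, and put $r=\lceil nv_n\rceil+3$. For large $n$, the class $\mathcal A$ contains an ARFIMA$(r,\delta,0)$ process with the following property. Any estimator with variance at most $v_n$ under standard Gaussian white noise has absolute bias at least $\rho^r/(2r^3)$, either under that white noise or under this process.*

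**Corollary 1.** *Under the conditions of Theorem 1, $\log b_n(v_n)\sim nv_n\log\rho$. In particular, $b_n(\pi^2/(24N_n))$ is given by (2) for $N_n=\lfloor n^\alpha\rfloor$ and every $0<\alpha<1$.*

On the logarithmic scale, each additional $1/n$ of variance thus reduces the bias by a factor $\rho$. The last theorem shows where such reductions end.

**Theorem 3.** *Under (A.1)–(A.2), for large $n$,*

$$\frac{\rho^n}{2n^2}\le b_n(\infty)\le\rho^{(1-o(1))n},$$

*and the upper bound is achieved by log-linear estimators.*

## 5 Discussion

For Gaussian processes with analytic short-run spectra, the goal of bias reduction without variance inflation can be pursued well beyond any polynomial order, and (2) marks its limit. Weighted sums of log-periodograms reach that limit once tapering and pooling are allowed.

The lower bounds remain valid for any larger class, including classes with non-Gaussian members. The upper bounds rely on Gaussianity and on (A.2), and we make no claim of attainment under finite smoothness.

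The results are asymptotic, and we do not quantify the $o(1)$ terms in the upper bounds. Proposition 1 establishes that the correction exists but gives no formula for it, so (6) is a benchmark rather than a procedure ready for use. Theorems 1 and 3 also leave open the sharp exponent when the variance bound is constant or decays more slowly than every power of $n$.

## Appendix A: Proofs of Theorems, Propositions and Lemma 1

Throughout, $n$ is sufficiently large. We use the following consequence of the Fejér–Riesz theorem. A non-zero, non-negative cosine polynomial $\nu$ of degree at most $n-1$ with $\nu(0)=0$ is the squared gain of a contrast $Y[\nu]$, and $Y[\nu]\sim N(0,s(\nu))$. Since $Var(\log\chi^2_1)=\pi^2/2$, any two such polynomials satisfy

$$E\log\frac{Y[\nu]^2}{Y[\nu']^2}=\log\frac{s(\nu)}{s(\nu')},\qquad Var\Big(\log\frac{Y[\nu]^2}{Y[\nu']^2}\Big)\le2\pi^2. \tag{7}$$

**Proof of Lemma 1.** Fix $k$ and $t$. Let $V,\widetilde V\in\mathbb R^{2J}$ collect the real and imaginary parts of the $U_{kj}(t)$ and the $\widetilde U_{kj}(t)$, respectively.

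For a unit vector $e\in\mathbb R^{2J}\simeq\mathbb C^J$, the squared gain of $e^\top V$ is $\frac14\sum_j|e_j|^2a_{kj}(|\lambda|)^2$. Its integral lies between two positive constants, and dividing by that integral gives a kernel $\nu_e\in\mathcal K$. Let $\widetilde\nu_e$ be the squared gain of $e^\top\widetilde V$, divided by the same number. By (4), $|\widetilde\nu_e-\nu_e|\le\gamma_nx^{2\kappa}$.

If $V\sim N(0,\Sigma)$, then $|V|^2$ has the law of $\chi^2_{2J}\,e^\top\Sigma e$, with $e$ independent and uniform on the sphere. Hence

$$E\log|\widetilde V|^2-E\log|V|^2=E_e\log\frac{s(\widetilde\nu_e)}{s(\nu_e)}\in\mathcal L,$$

which proves that $\Phi_n\in\mathcal L$.

The covariance matrices of $V$ and $\widetilde V$ have eigenvalues at least $c/n$. As $2J>4$, both $1/|V|$ and $1/|\widetilde V|$ have $L^4$ norm $O(\sqrt n)$. The first assertion now follows from (4), the bound on $\sum_k|c_k|$, and

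$$\big|\log|\widetilde V|-\log|V|\big|\le|\widetilde V-V|\,\big(|V|^{-1}+|\widetilde V|^{-1}\big).\qquad\blacksquare$$

**Proof of Proposition 1.** Enlarging the constants $C_i$ enlarges $\mathcal L$. We may therefore assume that the auxiliary kernels of Steps 2 and 3 belong to $\mathcal K$.

The set $\mathcal S=\{s(\nu):\nu\in\mathcal K\}$ is convex. On the support of a regular kernel we have $c/\Lambda\le f\le C\Lambda$, so every $s\in\mathcal S$ takes values in $[1/n,n]$.

Fix $0<\beta<\min\{1,\log(1/\rho)\}$. Let $\mu$ be any real signed measure on $\Theta$ with total variation one, write $\mu(g)=\int g\,d\mu$, and put

$$\omega=\sup_{s,s'\in\mathcal S}\big|\mu(\log(s/s'))\big|+|\mu(1)|+e^{-\beta R}.$$

Steps 1–3 show that $|\mu(\Phi)|\le n^{-5}\omega$ on $\mathcal L$, with all constants independent of $\mu$. Step 4 turns this inequality into an estimator.

*Step 1: products of ratios.* For $s,s'\in\mathcal S$, let $g(w)=\mu\big(\log(1+n^{-3}ws/s')\big)$. This function is holomorphic and bounded by one for $|w|\le4$. If $0\le w\le1$, convexity gives

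$$1+n^{-3}ws/s'=(1+n^{-3}w)\,s''/s'\quad\text{for some }s''\in\mathcal S,$$

and so $|g(w)|\le\omega$. Lemma B.2 then gives $|g|\le C\omega$ on $|w|\le n^{-2}$. By Cauchy's estimates,

$$|\mu((s/s')^k)|\le Ckn^{5k}\omega,\qquad k\ge1.$$

We now use the identities

$$s_1\cdots s_k=\frac1{k!}\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}|I|^k\,\bar s_I^{\,k},\qquad \frac1{s_1'\cdots s_k'}=E\Big(\sum_iW_is_i'\Big)^{-k}.$$

Here $\bar s_I\in\mathcal S$ is the average of the $s_i$ over $I$, and $W$ is uniform on the simplex. The coefficients in the first identity have absolute sum at most $(2e)^k$. It follows that

$$|\mu(H)|\le n^{6k}\omega\qquad\text{for }H=\prod_{i=1}^k\frac{s_i}{s_i'},\quad s_i,s_i'\in\mathcal S,\quad k\ge0. \tag{8}$$

*Step 2: analytic functions of $d$.* Let $\psi$ be holomorphic near the disc $|\delta|\le\kappa$, with maximum modulus $\|\psi\|$ on that disc. For $H$ as in (8), we claim that

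$$|\mu(\psi(d)H)|\le n^{6k+7}\|\psi\|\,\omega. \tag{9}$$

Let $\Psi(\zeta)=\psi\big(\log\zeta/(2\tau\log n)\big)$. Let $\Gamma$ be the boundary of the slit annulus $n^{-7}<|\zeta|<n^7$, $|\arg\zeta|<\pi$. The argument of $\psi$ has modulus below $4/\tau\le\kappa$ throughout this region and on $\Gamma$. For $q=s/s'$ with $s,s'\in\mathcal S$, Cauchy's formula reads

$$\Psi(q)=\frac1{2\pi\imath}\int_\Gamma\Psi(\zeta)\,\frac{\zeta}{\zeta-q}\,\frac{d\zeta}\zeta .$$

On the slit, where $\zeta=-u$, the factor $\zeta/(\zeta-q)$ equals $\frac u{1+u}\,s'/s''$ with $s''=(us'+s)/(1+u)\in\mathcal S$. On the outer circle it equals $\sum_{i\ge0}(q/\zeta)^i$, and on the inner circle it equals $-\sum_{i\ge1}(\zeta/q)^i$. Applying (8) in each case, and noting that $\int_\Gamma|d\zeta/\zeta|=O(\log n)$, we obtain

$$|\mu(\Psi(q)H)|\le Cn^{6k+6}\log n\;\|\psi\|\,\omega. \tag{10}$$

Next fix a smooth probability density $\chi_0$ with compact support in $(1/2,1)$, and put $\nu_h=(2h)^{-1}\chi_0(x/h)|x'|$. A change of variable gives

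$$s(\nu_h)=(2h)^{-2d}G(h^2),\qquad G(w)=\int\chi_0(u)u^{-2d}F(u^2w)\,du.$$

Choose $h_0\in(0,1)$ so that $G$ is holomorphic with $|G(w)/G(0)-1|\le1/2$ for $|w|\le4h_0^2$, uniformly on $\Theta$. With $\sigma=n^{-\tau}$, define

$$d_w=d+\frac{\log G(\sigma^2h_0^2w)-\log G(h_0^2w)}{2\tau\log n},\qquad |w|\le4.$$

Then $|d_w|\le1$, and $d_w=d$ at $w=0$. The function $g(w)=\mu(\psi(d_w)H)$ is therefore holomorphic and bounded by $n^{2k}\|\psi\|$.

For $R^{-2}\le w\le1$ and $h=h_0\sqrt w$, we have $\sigma h\ge c/\Lambda$, so $\nu_h$ and $\nu_{\sigma h}$ lie in $\mathcal K$. Moreover $\psi(d_w)=\Psi(q)$ with $q=s(\nu_{\sigma h})/s(\nu_h)$. Thus (10) bounds $g$ on $[R^{-2},1]$. Lemma B.2, applied at $w=0$, gives (9).

*Step 3: the leakage terms.* For $j=1,\dots,R$, let $\lambda_j=(j-\frac12)\pi/R$. Choose $\nu^j\in\mathcal K$ supported on $\big||\lambda|-\lambda_j\big|\le\sigma/R$, which is possible because $\sigma/R\sim1/\Lambda$. For a cosine polynomial $P$ of degree below $R$ and complex $|\delta|\le\kappa$, Bernstein's inequality gives

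$$(2x(\lambda_j))^{2\delta}\int\nu^j(2x)^{-2\delta}P\,d\lambda=P(\lambda_j)+O(\sigma\|P\|_\infty).$$

The Lebesgue constant of the Chebyshev nodes gives $\|P\|_\infty\le C\log R\,\max_j|P(\lambda_j)|$. Since $\sigma\log R\to0$, the linear map from $P$ to the $R$ left-hand sides is invertible. Its inverse is holomorphic in $\delta$ and has norm $O(\log R)$ for the supremum norms.

Take $\nu$ and $\widetilde\nu$ as in (5). The functional $P\mapsto\int(\widetilde\nu-\nu)(2x)^{-2\delta}P$ is holomorphic near $|\delta|\le\kappa$ and has norm $O(\gamma_n)$ there. Composing it with the inverse map gives

$$\int(\widetilde\nu-\nu)(2x)^{-2\delta}P=\sum_{j=1}^R\psi_j(\delta)\int\nu^j(2x)^{-2\delta}P,$$

where the $\psi_j$ are holomorphic and

$$\sum_j\|\psi_j\|\le C\gamma_nR^{2\kappa+1}\log R\le n^{-19}.$$

Now take $\delta=d$ and $P=S_{R-1}f^*$, for which $\|f^*-P\|_\infty\le Ce^{-\beta R}$. We obtain, uniformly on $\Theta$,

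$$\log\frac{s(\widetilde\nu)}{s(\nu)}=\log\Big(1+\sum_j\psi_j(d)\frac{s(\nu^j)}{s(\nu)}\Big)+O(n^{-17}e^{-\beta R}).$$

Expand the logarithm on the right and apply (9) to each product. The terms of degree $k$ contribute at most $n^{-19k}n^{6k+7}\omega$ to the integral against $\mu$. Summing over $k$, and passing to the closed absolutely convex hull, gives

$$|\mu(\Phi)|\le n^{-5}\omega\qquad\text{for all }\Phi\in\mathcal L. \tag{11}$$

*Step 4: duality.* For $\nu\in\mathcal K$, put $\nu^\circ=\Pi\nu+\frac12\gamma_nx^{2\kappa}$. By (4), $0\le\nu^\circ-\nu\le\gamma_nx^{2\kappa}$. Hence (7) applies to the polynomials $\nu^\circ$, and $\log(s(\nu^\circ)/s(\nu))\in\mathcal L$.

Define $\omega^\circ$ like $\omega$, with the functions $s(\nu^\circ)$ in place of $s(\nu)$. By (11), $\omega\le\omega^\circ+2n^{-5}\omega$, so that $\omega\le2\omega^\circ$. Therefore

$$|\mu(\Phi)|\le2n^{-5}\omega^\circ\qquad\text{for all }\Phi\in\mathcal L.$$

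As a function of $\mu$, $\omega^\circ$ is the support function of the convex set

$$\mathcal C=\operatorname{absconv}\Big\{\log\frac{s(\nu_1^\circ)}{s(\nu_2^\circ)}:\nu_1,\nu_2\in\mathcal K\Big\}+[-1,1]+\{g\in C(\Theta):\|g\|_\infty\le e^{-\beta R}\}.$$

Since $\mu$ was arbitrary, the Hahn–Banach and Riesz representation theorems place $\Phi$ in the closure of $2n^{-5}\mathcal C$. Thus $\Phi$ is uniformly within $e^{-\beta R}$ of a constant plus a finite combination of these log-ratios, with total absolute weight at most $2n^{-5}$.

Replace each log-ratio by its unbiased estimator in (7). The resulting statistic is log-linear, has bias at most $e^{-\beta R}$, and has variance at most $8\pi^2n^{-10}$. $\blacksquare$

**Proof of Proposition 2.** The $a_{kj}$ vanish at negative frequencies, so the $U_{kj}(t)$ are jointly circular complex Gaussian. For fixed $k$, the processes with different $j$ are independent, because their supports are disjoint. Their variances are

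$$E|U_{kj}(t)|^2=(2x_k)^{-2d}\int\chi_j^2(u)\,u^{-2d}F(x_k^2u^2)\,du. \tag{12}$$

Write $D_k(t)=\sum_j|U_{kj}(t)|^2$, and let $\xi_1,\dots,\xi_J$ be independent standard exponential variables.

*Part (i).* By (12), $E\log D_k(t)=-2d\log(2x_k)+L(\vartheta_k)$, where

$$L(\vartheta)=\log F(w)+E\log\sum_j\xi_j\int\chi_j^2(u)\,u^{-2d}\frac{F(u^2w)}{F(w)}\,du,\qquad w=\sin^2(\vartheta/2).$$

The ellipse $\mathcal E_\beta$ is convex and contains zero. For small $\epsilon$, therefore, $|F(u^2w)/F(w)-1|\le1/2$ whenever $w\in\mathcal E_\beta$ and $1-\epsilon\le u\le1$. It follows that $L$ is even, periodic, holomorphic and uniformly bounded on $|\mathrm{Im}\,\vartheta|<\beta$. Its $j$th cosine coefficient is thus $O(e^{-\beta j})$.

Only indices $r<i<M$ occur in (3). By (15) below, index $i$ picks out only coefficients of $L$ of order at least $i$. Hence

$$E\bar d-d=\sum_kc_kL(\vartheta_k)=O\Big(\sum_{i>r}e^{-\beta i}\Big)=O(e^{-\beta r}).$$

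*Part (ii).* We first separate a quadratic term from a remainder. The constants up to and including (13) do not depend on $J$.

The variable $X_k(t)=D_k(t)/ED_k(t)$ has the law of a convex combination of the $\xi_j$, with weights between $c/J$ and $C/J$. Therefore $Var(X_k)\le C/J$ and $E(X_k-1)^8\le C/J^4$. Also $EX_k^{-4}\le C$, because $J\ge5$. The inequality $0\le X-1-\log X\le(X-1)^2/X$ now gives

$$E(\log X_k-X_k+1)^2\le C/J^2.$$

Let $H_t$ be the span of the real and imaginary parts of $U_{k1}(t),\dots,U_{kJ}(t)$. For complex numbers $z_{tj}$, Parseval's identity gives

$$E\Big(\mathrm{Re}\sum_{t,j}z_{tj}U_{kj}(t)\Big)^2=\frac12\sum_j\int\Big|\sum_tz_{tj}e^{\imath t\lambda}\Big|^2a_{kj}^2f\,d\lambda\le\pi\sum_j\|a_{kj}^2f\|_\infty\sum_t|z_{tj}|^2 .$$

By (12), $\|a_{kj}^2f\|_\infty\le CJr\,E|U_{kj}(t)|^2$. Lemma B.1 therefore applies with $K=CJr$. Put $A_k=m^{-1}\sum_t(X_k(t)-1)$. Then

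$$\bar d-E\bar d=\sum_kc_k(A_k+A_k'),\qquad \|A_k\|_2^2\le\frac{Cr}m,\qquad \|A_k'\|_2^2\le\frac{Cr}{Jm}. \tag{13}$$

Set $A=\sqrt{n/r}\sum_kc_kA_k$ and $A'=\sqrt{n/r}\sum_kc_kA_k'$. Since $m\sim n$, we have $\|A'\|_2\le CJ^{-1/2}\le\eta$ for large $J$.

To find the variance of $A$, let $e_{kj}=a_{kj}(f/ED_k)^{1/2}$. Circularity gives

$$Cov(A_k,A_{k'})=\frac1m\sum_{j,j'}\sum_{|t|<m}\Big(1-\frac{|t|}m\Big)\Big|\int e^{\imath t\lambda}e_{kj}e_{k'j'}\,d\lambda\Big|^2 .$$

Fix $k$ and $k'$. The functions $y\mapsto r^{-1/2}e_{kj}(y/r)$ are supported in a fixed compact subset of $(0,\infty)$ and have uniformly bounded derivatives. The integrals above are thus $O((1+|t|/r)^{-2})$. Replacing the weighted sum over $t$ by the unweighted sum over all integers changes it by $O(r^2/m)=o(r)$.

Let $y_k=r\vartheta_k=(k-\frac12)\pi/M_0$, and let $g_J$ be the probability density proportional to $u^{-2d}\sum_j\chi_j^2(u)$. Then $r^{-1}\sum_je_{kj}^2(y/r)\to g_J(y/y_k)/y_k$, uniformly in $y$ and on $\Theta$. By Parseval's identity,

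$$\frac mr\,Cov(A_k,A_{k'})\to2\pi\int_0^\infty\frac{g_J(y/y_k)}{y_k}\,\frac{g_J(y/y_{k'})}{y_{k'}}\,dy.$$

The bound $|c_k|\le Ck^{-2}$ and (13) justify passing to the limit in the double sum. In the notation of Lemma B.3, uniformly on $\Theta$,

$$\|A\|_2^2\to2\pi\Big\|\frac{\pi}{M_0\Omega}\sum_{k\ge1}\widehat\varphi(y_k)\,\frac{g_J(\cdot/y_k)}{y_k}\Big\|^2_{L^2(0,\infty)}. \tag{14}$$

We take three successive limits of the function inside the norm. Each holds in $L^2$, uniformly in $|d|\le1/2$.

- As $J\to\infty$, $g_J$ tends to the density $g$ proportional to $u^{-2d}$ on $[1-\epsilon,1]$.
- As $M_0\to\infty$, we have $\Omega\to1$, and the sum is a Riemann sum for the $L^2$-valued map $w\mapsto\widehat\varphi(w)g(\cdot/w)/w$. This map is jointly continuous in $(w,d)$, with norm at most $Cw^{-1/2}(1+w)^{-2}$. The limit is $y\mapsto\int g(u)\widehat\varphi(y/u)\,du/u$.
- As $\epsilon\to0$, this last function tends to $\widehat\varphi$, by continuity of dilation in $L^2$.

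Plancherel's identity gives $2\pi\int_0^\infty\widehat\varphi^2=\int\varphi^2$. This can be made arbitrarily close to one by taking $\varphi$ close to $1/u$ in $L^2(1,\infty)$. The stated order of choices therefore brings (14) as close to one as required.

Finally, $A_k$ is a centred Gaussian quadratic form with operator norm at most $2\pi m^{-1}\max_j\|e_{kj}\|_\infty^2\le Cr/m$. The eigenvalues of $A$ are therefore $O(\sqrt{r/n})$, while $\|A\|_2\ge1-\eta$. Lyapunov's theorem gives the normal limit, uniformly on $\Theta$. $\blacksquare$

**Proof of Theorem 1.** First fix the class, $\eta$ and $\beta$, and take $r=\lfloor nv_n/(1+3\eta)^2\rfloor$. Since $R/r\to\infty$, Lemma 1 and Propositions 1 and 2 show that the estimator (6) satisfies

$$|E\widehat d-d|\le Ce^{-\beta r},\qquad Var(\widehat d)\le(1+2\eta+o(1))^2\,r/n\le v_n,$$

uniformly on the class. The bias is $o(\sqrt{v_n})$ because $r/\log n\to\infty$. The law of $v_n^{-1/2}(\widehat d-d)$ is thus within $O(\eta)+o(1)$ of $N(0,1)$ in the bounded Lipschitz metric, with an absolute constant in $O(\eta)$.

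Now enumerate the rational pairs $(\rho_i,B_i)\in(0,1)\times(0,\infty)$. At stage $q\ge2$, take $\eta=1/q$ and $\beta_i=(1-1/q)\log(1/\rho_i)$. Choose tuning quantities that are valid for the first $q$ classes simultaneously, and apply Proposition 1 on one class containing all of them. Choose an increasing sequence $n_q$ such that, for $n\ge n_q$ and each of these classes, the bounds above hold with $C\le e^{r/q}$ and with the $o(1)$ terms at most $1/q$.

Let $\widehat d_n^{\,Opt}$ be the stage-$q$ estimator for $n_q\le n<n_{q+1}$. It has the stated properties for every rational pair. Every $\mathcal A(\rho,B)$ is contained in a rational class with $\rho_i$ arbitrarily close to $\rho$, which completes the proof. $\blacksquare$

**Proof of Theorem 2.** Let $\delta=\rho^r/r^2$ and $\phi(z)=1+\delta\sum_{j=1}^rz^j/j$. Consider the zero-mean processes with

$$f_0=\frac1{2\pi},\qquad f_1=\frac1{2\pi}(2x)^{-2\delta}|\phi(e^{\imath\lambda})|^{-2}.$$

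On $|z|\le1/\rho$ we have $|\phi-1|\le1/r$, and so $|\log\phi|\le2/r$. Cauchy's estimates give $|\theta_j|\le4\rho^j/r$ for $f_1$. Both processes therefore lie in $\mathcal A$.

Let $g(\lambda)=2\sum_{j>r}j^{-1}\cos j\lambda$. Then $\log(2\pi f_1)=\delta g+O(\delta^2\log^2r)$ uniformly, and $|g|\le2|\log2x|+C\log r$. It follows that

$$\|2\pi f_1-1-\delta g\|_{L^2}=O(\delta^2\log^2r),\qquad \frac1{2\pi}\int g^2=2\sum_{j>r}j^{-2}\le\frac2r .$$

Write the covariance matrix of the sample under $f_1$ as $I+\Delta$. By Parseval's identity,

$$\operatorname{tr}\Delta^2\le\frac n{2\pi}\int(2\pi f_1-1)^2\le\frac{2n\delta^2}r\big(1+o(1/r)\big).$$

The right-hand side is $o(1/r)$, because $r/\log n\to\infty$. The chi-squared divergence from white noise therefore satisfies

$$\chi^2=\det(I-\Delta^2)^{-1/2}-1\le(1+1/r)\,n\delta^2/r.$$

Since $nv_n/r\le1-3/r$, the Cauchy–Schwarz inequality gives

$$|E_1T-E_0T|\le(v_n\chi^2)^{1/2}\le(1-1/r)\,\delta.$$

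The two fractional parameters differ by $\delta$. One of the two absolute biases is thus at least $\delta/(2r)$. $\blacksquare$

Corollary 1 follows by combining Theorems 1 and 2.

**Proof of Theorem 3.** *Lower bound.* Put $\delta=\rho^n/n^2$. On cosine polynomials of degree below $n$, with the supremum norm, the map $P\mapsto S_{n-1}((2x)^{-2\delta}P)$ differs from the identity by at most $Cn\delta$. Hence some $P$ with $\|P-1\|_\infty\le Cn\delta$ is mapped to the constant one.

On the strip $|\mathrm{Im}\,\lambda|\le\log(1/\rho)$, this polynomial satisfies $|P-1|\le Cn\delta\rho^{-n}=C/n$. The spectral density $(2x)^{-2\delta}P/(2\pi)$ therefore defines a zero-mean process in $\mathcal A$. Its first $n$ observations are independent standard normal variables, although its fractional parameter is $\delta$. Comparison with white noise gives $b_n(\infty)\ge\delta/2$.

*Upper bound.* Put $k=n-2$ and $z_i=s(x^{2i+2})/s(x^2)$ for $1\le i\le k$. Let $\Delta_n$ be the largest difference in $d$ between two points of $\Theta$ with the same vector $z$. Let $\mathcal V\subset C(\Theta)$ be the linear span of the constants and the log-ratios in (7).

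Suppose that a signed measure $\mu$ of total variation one annihilates $\mathcal V$. Taking $\nu=x^2(1+\sum_iu_ix^{2i})$ and $\nu'=x^2$ shows that $\mu(\log(1+\sum_iu_iz_i))=0$ for all small $u$. Thus $\mu$ annihilates every polynomial in $z$. Its positive and negative parts then have the same image under $z$, so they can be coupled on pairs of points with equal $z$. This gives $|\mu(d)|\le\Delta_n/2$.

By the Hahn–Banach theorem, the distance from $d$ to $\mathcal V$ is at most $\Delta_n/2$. By (7), every element of $\mathcal V$ is the mean of a log-linear statistic. It remains to bound $\Delta_n$.

Take two points with equal $z$, with short memory factors $F_1,F_2$ and with $\delta=d_1-d_2\in(0,1]$. In the variable $w=x^2$, let

$$W(w)=w^a(1-w)^{-1/2},\qquad a=\tfrac12-d_2\in[0,1].$$

Equality of $z$ means that $w^{-\delta}F_1-c_*F_2$ is orthogonal under $W$ to all polynomials of degree at most $k$. Here $c_*=\int_0^1 w^{-\delta}F_1W\big/\int_0^1F_2W\le C$.

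Define the Jacobi polynomial $p_k$ by

$$p_kW=\frac1{k!}\frac{d^k}{dw^k}\big[w^k(1-w)^kW\big].$$

It satisfies $|p_k|\le\binom{k+a}k\le k+1$ on $[0,1]$ (Szegő, 1975, Theorem 7.32.1).

Fix $\beta<\beta'<\log(1/\rho)$, and let $-y_0$ be the left endpoint of $\mathcal E_{\beta'}$. Cauchy's formula on this ellipse, slit along $[-y_0,0]$, gives

$$w^{-\delta}F_1(w)-c_*F_2(w)=\frac{\sin\pi\delta}\pi\int_0^{y_0}\frac{y^{-\delta}F_1(-y)}{w+y}\,dy+h(w),$$

where $h$ is holomorphic and bounded by $C$ on $\mathcal E_\beta$. For $\delta=1$, the integral term is read as $F_1(0)/w$.

Integrate this identity against $p_kW$. The left-hand side gives zero. The function $h$ is within $Ce^{-\beta k}$ of a polynomial of degree below $k$ on $[0,1]$, so it contributes $O(ke^{-\beta k})$. For the remaining term, integration by parts gives

$$\int_0^1\frac{p_kW}{w+y}\,dw=\int_0^1\frac{w^k(1-w)^kW}{(w+y)^{k+1}}\,dw>0.$$

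When $0\le y\le k^{-2}$, the range $1/k\le w\le2/k$ alone contributes at least $c/k$ to this integral. Since $F_1(-y)\ge c$, the remaining term is at least

$$\frac ck\cdot\frac{\sin\pi\delta}{1-\delta}\,k^{-2(1-\delta)}\ge c\,\delta k^{-3},$$

with the limiting interpretation at $\delta=1$. Hence $\Delta_n\le Cn^4e^{-\beta n}$. As $\beta<\log(1/\rho)$ was arbitrary, the upper bound follows. $\blacksquare$

## Appendix B: Additional technical results

The first lemma is a standard consequence of the Wiener chaos decomposition, for which see Janson (1997).

**Lemma B.1.** *Let $H_1,\dots,H_m$ be finite-dimensional subspaces of a Gaussian Hilbert space, and suppose that $\|\sum_th_t\|_2^2\le K\sum_t\|h_t\|_2^2$ whenever $h_t\in H_t$. If each $g_t$ is square integrable and measurable with respect to $H_t$, then $Var(\sum_tg_t)\le K\sum_tVar(g_t)$.*

**Proof.** Let $P_t$ be the orthogonal projection on $H_t$. The summation map $\Sigma$ on $\bigoplus_tH_t$ satisfies $\Sigma\Sigma^*=\sum_tP_t$, so the hypothesis is equivalent to $\sum_tP_t\le K$. The component of $g_t$ in the $q$th chaos lies in the range of $P_t^{\otimes q}$. For $q\ge1$,

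$$\sum_tP_t^{\otimes q}\le\sum_tP_t\otimes I^{\otimes(q-1)}\le K.$$

The same equivalence gives the required inequality in each chaos. Summing over $q$ completes the proof. $\blacksquare$

**Lemma B.2.** *Let $R\ge2$ be an integer and let $\omega\ge e^{-R}$. Suppose that $g$ is holomorphic with $|g|\le K$ on $|w|<4$, and that $|g|\le K\omega$ on $[R^{-2},1]$. Then $|g(w)|\le CK\omega$ for $|w|\le R^{-2}$, where $C$ is an absolute constant.*

**Proof.** The Taylor polynomial $P$ of degree $R$ differs from $g$ by at most $K4^{-R}\le K\omega$ on $|w|\le1$. Thus $|P|\le2K\omega$ on $[R^{-2},1]$. The affine map taking $R^{-2}$ to $1$ and $1$ to $-1$ sends the disc $|w|\le R^{-2}$ into $|z-1|\le6R^{-2}$. There $|z\pm\sqrt{z^2-1}|\le1+C/R$. Bernstein's bound on the growth of a polynomial off an interval gives $|P(w)|\le2K\omega(1+C/R)^R$. $\blacksquare$

**Lemma B.3.** *The normalizing constants in (3) satisfy $\Omega_r\to\Omega$, where $|\Omega-1|\le2M_0^{-1}\int\varphi$. Moreover, $\sum_kc_k=0$ and $|c_k|\le Ck^{-2}$, with $C$ depending only on $\varphi$ and $M_0$. For fixed $k$,*

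$$c_k\to\frac\pi{M_0\Omega}\,\widehat\varphi(y_k),\qquad \widehat\varphi(y)=\frac1\pi\int\varphi(u)\cos(uy)\,du,\qquad y_k=\frac{(k-\frac12)\pi}{M_0}.$$

**Proof.** For $0<i<M$ and $j\ge0$, summing geometric series gives

$$\frac2M\sum_{k=1}^M\cos(i\vartheta_k)\cos(j\vartheta_k)=\begin{cases}(-1)^q,&j=2qM\pm i\text{ for an integer }q\ge0,\\0,&\text{otherwise.}\end{cases} \tag{15}$$

The case $j=0$ shows that $\sum_kc_k=0$. Since $-2\log(2x_k)=2\sum_{j\ge1}j^{-1}\cos(j\vartheta_k)$, (15) also gives

$$\Omega_r=\sum_i\varphi(i/r)\Big[\frac1i+\sum_{q\ge1}(-1)^q\Big(\frac1{2qM-i}+\frac1{2qM+i}\Big)\Big].$$

As $M=M_0r$, this is a Riemann sum for a continuous function, and so it converges. The alternating series has modulus at most $2/M$, which gives the bound on $\Omega$.

Two summations by parts yield $|\sum_i\varphi(i/r)\cos i\vartheta|\le C/(r\vartheta^2)$ for $0<\vartheta\le\pi$, and hence $|c_k|\le Ck^{-2}$. The limit of $c_k$ follows because (3) is a Riemann sum, with $i\vartheta_k=(i/r)y_k$. $\blacksquare$
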